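# SHORT PROOFS FOR DOUGLAS–RACHFORD SPLITTING IN MULTI-MARGINAL OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Douglas–Rachford solver DRMOT for Multi-Marginal Optimal Transport (MMOT) rests on a closed formula for the orthogonal projection onto tensors with prescribed marginals. Its authors prove this formula by computing the pseudoinverse of the marginal operator. We prove the full theorem by **regrouping one sum**. The correction consists of $m$ one-index terms and $m-1$ copies of a constant. To check any one marginal, we use these copies to centre the other $m-1$ terms, each of which then sums to zero. Pythagoras' theorem completes the proof. We also simplify the solver's linear convergence theorem: **a dilation about the limit point replaces Hoffman's error bound** and all primal–dual residual estimates. The ergodic objective bound follows by summing a geometric series.

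## 1 INTRODUCTION

MMOT asks for a non-negative tensor of least cost with $m$ given marginals. Douglas–Rachford (DR) splitting treats non-negativity and the marginal equations separately, so each iteration requires a projection onto an affine space. Mai et al. (2022) developed this approach for matrices. Anonymous (2027), hereafter *the DRMOT paper*, extends it to tensors. That paper's main theorem, Theorem 3.1, gives the projection in closed form, and its Theorems 4.1 and 4.2 give convergence rates. We keep this numbering and prove all three under their original hypotheses.

**Inverting the operator versus checking one correction.** Following Bauschke et al. (2021), the DRMOT paper evaluates the pseudoinverse on an arbitrary tuple of vectors. It computes the adjoint and the blocks of the Gram operator, introduces multipliers, and verifies the normal equations through a double-sum cancellation. The residuals in the projection problem, however, all have the same sum. Using this fact at the outset removes each of those steps.

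**From a polyhedral error bound to a single orbit.** The usual route to linear convergence bounds the distance to the fixed-point set by Hoffman's theorem (Hoffman, 1952). Plain compactness appears insufficient because fixed points need not be isolated. But every iterate is at least as far from each fixed point as the limit is. This confines the orbit to a closed set containing just one fixed point, and on that set a scaling and compactness argument suffices.

**Contributions.**

1. We give a **direct proof of the projection theorem**, in both its explicit and pseudoinverse forms, for all orders and support sizes. It uses only finite sums and Pythagoras' theorem (Appendix 6).
2. We prove **linear convergence without a polyhedral error bound**, from the first iteration and with no uniqueness or non-degeneracy assumption. The only optimization result quoted is the optimality criterion for linear programs (Appendix 7).

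**Earlier theoretical work.** The projection formula predates DRMOT. According to Bauschke et al. (2021, Remark 3.5), Romero (1990) derived the matrix case with Lagrange multipliers and also gave an extension to higher-order arrays. Our comparison with Romero relies on that account.

The centring idea is classical as well. It underlies main effects in the analysis of variance and the lemma of Hájek (1968) on projecting onto sums of functions of independent variables. One can deduce Theorem 3.1 from that lemma by subtracting a feasible tensor and identifying the normal space of the constraints. Our proof applies the lemma's cancellation directly to the residuals and needs neither reduction. The saving over this classical route is modest, and we claim no novelty for the formula or for centring.

For linear convergence, the shortest earlier arguments we know are those of Peña et al. (2021) and van Treek et al. (2025), which apply Hoffman's bound on the affine pieces of the operator. Our final passage from a residual bound to a rate is the standard one used there. Two other ideas are close to ours. Aspelmeier et al. (2016, Corollary 1.9) assume that a fixed point is isolated within an invariant affine subspace, whereas we obtain isolation from the orbit itself. Yang and Yuan (2026, Theorem 2.2) use homogeneity to obtain a geometric rate on a closed cone where all orbits tend to zero.

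Table 1: Ingredients of the different proofs.

| Result | Proof | Ingredients |
|---|---|---|
| Projection | Romero (1990) | Lagrange multipliers |
| Projection | Bauschke et al. (2021), for $m=2$; DRMOT paper | Adjoint, Gram operator, normal equations |
| Projection | Via Hájek (1968) | Feasible base point, normal space, projection lemma |
| Projection | Appendix 6 | One regrouped sum, Pythagoras |
| Linear rate | DRMOT paper | Fejér decrease, KKT residual estimates, Hoffman's bound |
| Linear rate | Peña et al. (2021); van Treek et al. (2025) | Fejér decrease, polyhedral pieces, Hoffman's bound |
| Linear rate | Appendix 7 | Fejér decrease, dilation onto a compact set |

## 2 PRELIMINARIES

**Notation.** Tensors in $\mathbb R^{n_1\times\cdots\times n_m}$ are indexed by $\mathbf i=(i_1,\dots,i_m)$ and carry the Frobenius inner product and norm. The $j$-th entry of the marginal $r_k(W)$ is the sum of $W$ over the slice $\{i_k=j\}$. Fix probability vectors $p_k\in\mathbb R^{n_k}$, write $p=(p_1,\dots,p_m)$, and put

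$$\mathcal M(W)=(r_1(W),\dots,r_m(W)),\qquad \mathcal A=\{W:\mathcal M(W)=p\},\qquad \Pi=\{X\in\mathcal A:X\ge0\}.$$

For $v$ in the range of $\mathcal M$, the Moore–Penrose value $\mathcal M^\dagger v$ is by definition the least-norm solution of $\mathcal M(R)=v$. We abbreviate

$$N=\prod_k n_k,\qquad d_k=\frac N{n_k},\qquad D=\sum_k d_k,\qquad s_k=\sum_{i\ne k}\ \prod_{j\ne i,k}n_j .$$

Thus a slice $\{i_k=j\}$ has $d_k$ entries, and $n_ks_k=\sum_{i\ne k}d_i=D-d_k$.

**Definition 2.1 (MMOT).** Given a cost tensor $C$, the MMOT problem is to minimize $\langle C,X\rangle$ over $X\in\Pi$. Its solution set is $\mathcal X^*$.

The set $\Pi$ is compact and contains $\bigotimes_kp_k$, so $\mathcal X^*$ is nonempty.

**Douglas–Rachford splitting.** For a step $\lambda>0$, define

$$S(Y)=[Y-\lambda C]_+,\qquad F(Y)=Y+\mathsf{Proj}_{\mathcal A}\big(2S(Y)-Y\big)-S(Y). \tag{1}$$

DRMOT computes $X^{(t)}=S(Y^{(t-1)})$ and $Y^{(t)}=F(Y^{(t-1)})$ for $t\ge1$. We allow any $Y^{(0)}$ and write $\mathcal Y^*$ for the set of fixed points of $F$.

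## 3 THE DRMOT PROJECTION

Everything in (1) is entrywise except the projection, which the main theorem evaluates.

**Theorem 3.1 (Closed-form projection).** *Let $W$ be any real tensor. Put $v_k=r_k(W)-p_k$ and $\delta=\sum_{\mathbf i}W(\mathbf i)-1$. Then*

$$\mathsf{Proj}_{\mathcal A}(W)=W-\mathcal M^\dagger\big(\mathcal M(W)-p\big)=W-R, \tag{2}$$

*where*

$$R(\mathbf i)=\sum_{k=1}^m\frac{v_k(i_k)}{d_k}-(m-1)\frac{\delta}{N}, \tag{3}$$

*or, equivalently,*

$$R(\mathbf i)=\sum_{k=1}^m\frac1{d_k}\Big(v_k(i_k)-\frac{s_k}{D}\langle\mathbf 1_{n_k},v_k\rangle\Big). \tag{4}$$

Expression (4) is the correction in equation (4) of the DRMOT paper, written entry by entry. In (3), the term $v_k(i_k)/d_k$ spreads the $k$-th residual evenly over its slices. Once $\delta/N$ is subtracted from this term, it contributes nothing to any other marginal. When a given marginal is checked, exactly $m-1$ terms need this treatment, which explains the coefficient $m-1$. Appendix 6 contains the proof.

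## 4 CONVERGENCE RATES

Fix the instance, the step $\lambda$ and the initialization $Y^{(0)}$. As in the DRMOT paper, the constants below may depend on all three.

**Theorem 4.1 (Ergodic objective bound).** *Let $\bar X^{(T)}=T^{-1}\sum_{t=1}^TX^{(t)}$ and $X^\star\in\mathcal X^*$. There is $\Gamma>0$ such that*

$$|\langle C,\bar X^{(T)}-X^\star\rangle|\le\Gamma/T\qquad(T\ge1).$$

*Hence $\mathcal O(mN\Gamma/\varepsilon)$ arithmetic operations bring this error below $\varepsilon$.*

*Proof.* All optimal plans have the same cost, so $|\langle C,X^{(t)}-X^\star\rangle|\le\|C\|\operatorname{dist}(X^{(t)},\mathcal X^*)$. By Theorem 4.2 below, the sum of these errors over all $t$ is at most $\|C\|\operatorname{dist}(Y^{(0)},\mathcal Y^*)/(1-r)$. Any larger $\Gamma$ works. By (3), an iteration takes $\mathcal O(mN)$ operations. □

**Theorem 4.2 (Linear convergence).** *The set $\mathcal Y^*$ is nonempty, and there is $r\in(0,1)$ such that, for all $t\ge1$,*

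$$\operatorname{dist}(Y^{(t)},\mathcal Y^*)\le r^t\operatorname{dist}(Y^{(0)},\mathcal Y^*),\qquad \operatorname{dist}(X^{(t)},\mathcal X^*)\le r^{t-1}\operatorname{dist}(Y^{(0)},\mathcal Y^*).$$

The proof, in Appendix 7, does not use Theorem 4.1. Like the original statements, these theorems assert that the constants exist. Our argument does not estimate them. For an explicit ergodic constant in the matrix case, see Mai et al. (2022). For rates in terms of Hoffman constants, uniform over bounded sets of initializations, see Peña et al. (2021).

## 5 CONCLUSION

The projection theorem behind DRMOT follows from two observations: the marginal residuals share one sum, and a tensor depending on one index is orthogonal to every tensor with zero marginals. Linear convergence follows from Fejér decrease and the fact that thresholding is affine on short segments issuing from the limit. The pseudoinverse computation and Hoffman's bound can therefore both be dropped from the analysis.

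## 6 PROOF OF THEOREM 3.1: REGROUPING ONE SUM

The entries of every $v_k$ sum to $\delta$. Hence (3) and (4) agree, because

$$\sum_k\frac{s_k}{d_kD}=\sum_k\frac{D-d_k}{ND}=\frac{m-1}{N}.$$

Fix a mode $\ell$. In (3), give one copy of $\delta/N$ to each of the other $m-1$ modes:

$$R(\mathbf i)=\frac{v_\ell(i_\ell)}{d_\ell}+\sum_{k\ne\ell}\frac{v_k(i_k)-\delta/n_k}{d_k}. \tag{5}$$

Sum over the slice $\{i_\ell=j\}$. The first term gives $v_\ell(j)$, and each other term vanishes on summing over its own index $i_k$. Since $\ell$ was arbitrary, $\mathcal M(R)=v$, where $v=\mathcal M(W)-p$.

Any other solution of this equation is $R+Z$, where $Z\ne0$ sums to zero on every slice. Each term of (5) depends on one index only and is therefore orthogonal to $Z$. Thus

$$\|R+Z\|^2=\|R\|^2+\|Z\|^2>\|R\|^2 .$$

So $R$ is the least-norm solution, that is, $R=\mathcal M^\dagger v$. Since $W-R'\in\mathcal A$ exactly when $\mathcal M(R')=v$, the point of $\mathcal A$ nearest to $W$ is $W-R$. □

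## 7 PROOF OF THEOREM 4.2: DILATION ABOUT THE LIMIT

Write $G(Y)=Y-F(Y)$. The following facts are standard for DR splitting (see Lions and Mercier, 1979). We include their proofs for this operator.

**Lemma 7.1 (Fixed points and Fejér inequality).** *The set $\mathcal Y^*$ is nonempty and closed, $S(\mathcal Y^*)=\mathcal X^*$, and*

$$\|F(Y)-Z\|^2+\|G(Y)\|^2\le\|Y-Z\|^2\qquad\text{for all }Y\text{ and all }Z\in\mathcal Y^*. \tag{6}$$

*Proof.* We use linear programming duality with complementary slackness (Schrijver, 1986, Chapter 7): a plan $X\in\Pi$ is optimal if and only if some $U\ge0$ satisfies $\langle U,X\rangle=0$ and $\lambda C-U\perp\ker\mathcal M$.

Taking positive and negative parts, $Y-\lambda C=X-U$, matches tensors $Y$ bijectively with pairs $X,U\ge0$ such that $\langle U,X\rangle=0$. Here $X=S(Y)$. The equation $F(Y)=Y$ reads $\mathsf{Proj}_{\mathcal A}(2X-Y)=X$. It holds exactly when $X\in\mathcal A$ and $Y-X=\lambda C-U$ is orthogonal to $\ker\mathcal M$. Hence $S(\mathcal Y^*)=\mathcal X^*\ne\emptyset$. The set $\mathcal Y^*$ is closed because $F$ is continuous.

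The map $H=2F-I$ is the entrywise map $Y\mapsto2S(Y)-Y=|Y-\lambda C|-\lambda C$ followed by reflection in $\mathcal A$. It is therefore non-expansive, and it fixes $Z$. By the parallelogram law, the left side of (6) equals $\frac12\|Y-Z\|^2+\frac12\|H(Y)-Z\|^2$, which is at most $\|Y-Z\|^2$. □

The next lemma takes the place of Hoffman's bound.

**Lemma 7.2 (Residual bound along the orbit).** *There are $\bar Y\in\mathcal Y^*$ and $c\in(0,1)$ such that*

$$\|G(Y)\|\ge c\,\|Y-\bar Y\| \tag{7}$$

*at every iterate $Y=Y^{(t)}$, $t\ge0$.*

*Proof.* By (6), the distance from $Y^{(t)}$ to each fixed point is non-increasing, and $\sum_t\|G(Y^{(t)})\|^2<\infty$. The orbit therefore has a cluster point $\bar Y$, which satisfies $G(\bar Y)=0$ and

$$\|Y^{(t)}-Z\|\ge\|\bar Y-Z\|\qquad(t\ge0,\ Z\in\mathcal Y^*). \tag{8}$$

Choose $\rho>0$ below the modulus of every nonzero entry of $\bar Y-\lambda C$. On a segment of length $\rho$ starting at $\bar Y$, no entry of $Y-\lambda C$ takes both signs. So $S$, and hence $G$, is affine on that segment:

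$$G\big((1-\theta)\bar Y+\theta Y\big)=\theta\,G(Y)\qquad(\|Y-\bar Y\|=\rho,\ 0\le\theta\le1). \tag{9}$$

Consider the compact set

$$K=\Big\{Y:\ \rho\le\|Y-\bar Y\|\le\rho+\|Y^{(0)}-\bar Y\|,\quad \|Y-Z\|\ge\|\bar Y-Z\|\ \text{ for all }Z\in\mathcal Y^*\Big\}.$$

It contains no fixed point $Y$, since taking $Z=Y$ would give $0\ge\rho$. By continuity, (7) holds throughout $K$ for some $c\in(0,1)$.

An iterate at distance at least $\rho$ from $\bar Y$ lies in $K$, by (8) and $\|Y^{(t)}-\bar Y\|\le\|Y^{(0)}-\bar Y\|$. An iterate equal to $\bar Y$ satisfies (7) trivially. Any other iterate has the form $Y^{(t)}=(1-\theta)\bar Y+\theta Y$ with $\|Y-\bar Y\|=\rho$ and $0<\theta<1$. For every $Z\in\mathcal Y^*$, (8) gives

$$\|\bar Y-Z\|\le\|Y^{(t)}-Z\|\le(1-\theta)\|\bar Y-Z\|+\theta\|Y-Z\|,$$

so $Y\in K$. Multiplying (7) at $Y$ by $\theta$ and using (9) gives (7) at $Y^{(t)}$. □

To finish, apply (6) with $Y=Y^{(t)}$ and with $Z$ a fixed point nearest to it. Together with (7), this gives

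$$\operatorname{dist}(Y^{(t+1)},\mathcal Y^*)^2\le\operatorname{dist}(Y^{(t)},\mathcal Y^*)^2-c^2\|Y^{(t)}-\bar Y\|^2\le(1-c^2)\operatorname{dist}(Y^{(t)},\mathcal Y^*)^2 .$$

The first bound of Theorem 4.2 follows with $r=\sqrt{1-c^2}$. The map $S$ is non-expansive and sends $\mathcal Y^*$ to $\mathcal X^*$, so $\operatorname{dist}(X^{(t)},\mathcal X^*)\le\operatorname{dist}(Y^{(t-1)},\mathcal Y^*)$, which gives the second. □
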